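# On the risk of pointwise adaptive deconvolution: a short proof

Claude

*Autonomous unpublished manuscript*

We give a short proof of Goldenshluger's risk bound for pointwise adaptive deconvolution in white noise, when the Fourier transform of the kernel decays polynomially. The estimator is unchanged and the constants are explicit. The proof rests on one inequality valid on every sample path and one Gaussian integral. The published statement omits a boundary term, which vanishes once the noise level is small. We restore this term and show that the statement is false without it.

*Keywords:* adaptive estimation; deconvolution; intersection of confidence intervals; oracle inequality

## 1. Introduction

The subject of this note is the recovery of a value $f(t_0)$ from the observation

$$\mathrm dy(t)=(K\star f)(t)\,\mathrm dt+\varepsilon\,\mathrm dW(t),\qquad t\in\mathbb R. \tag{1}$$

Here $f\in L_2(\mathbb R)$ is unknown, the real integrable kernel $K$ and the noise level $\varepsilon\in(0,1)$ are known, and $W$ is a two-sided Wiener process. Goldenshluger (1999), cited below as [G], selects the bandwidth of a deconvolution estimate by intersecting confidence intervals. This form of the method of Lepskii (1990) comes from Goldenshluger and Nemirovski (1997). The main result of [G], its Theorem 1, says that when the Fourier transform $\hat K$ decays polynomially, not knowing the smoothness of $f$ costs only a logarithmic factor.

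The proof in [G] splits the sample space in two. The usual comparison of intervals is made on the event where all stochastic errors are small. The complement requires a second bound on the error, the tail and fourth moment of a Gaussian maximum, and the Cauchy–Schwarz inequality.

Later work has isolated the deterministic part of such arguments; see Mathé (2006). For the rule considered here, Su *et al.* (2020) prove an oracle inequality whose constant involves the ratio of consecutive interval widths, and Tucker and Lee (2021) remove that dependence. These are bounds on the favourable event. To reach the mean squared error, Su *et al.* assume bounded estimates, which are not available in (1). A second line of work replaces the stopping rule by the minimization of a criterion (Laurent *et al.* 2008; Goldenshluger and Lepski 2011; 2014). In particular, Goldenshluger and Lepski obtain pathwise bounds whose remainder is the excess of the noise over its threshold. Those results concern different estimators, and they also involve noise terms indexed by pairs of bandwidths.

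Our proof takes one idea from each line. Lemma 2 below is a deterministic inequality of the Tucker–Lee type, and the excess variable is borrowed from Goldenshluger and Lepski; neither is claimed as new. The simplification is to *count the excess as part of the bias*. The deterministic inequality then applies to the original estimator on every sample path. No exceptional event remains, so all the work on its complement disappears. As a by-product, the threshold no longer depends on the order of the smoothing kernel.

Section 2 recalls the estimator. Section 3 states the risk bound and explains the correction that the published statement needs. The proof, in Lemma 1 and Section 4.1, uses no result from the papers above. Section 4.2 serves only to show that the correction is necessary.

## 2. Construction of estimator

Write $\hat g(\lambda)=\int g(t)\mathrm e^{-\mathrm i\lambda t}\,\mathrm dt$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\mathbb R)$. Fix an integer $s\ge1$, a number $a>1$ and a real function $\varphi$.

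**Assumption K.** *For some $A,\alpha,c_0>0$ we have $|\hat K(\lambda)|\ge c_0|\lambda|^{-\alpha}$ when $|\lambda|>A$, and $m=\min_{|\lambda|\le A}|\hat K(\lambda)|>0$.*

**Assumption A.** *The function $\varphi\in L_2(\mathbb R)$ vanishes outside $[-1,1]$, and*

$$\int\varphi(t)\,\mathrm dt=1,\qquad \int t^j\varphi(t)\,\mathrm dt=0\quad(1\le j\le s),\qquad B^2=\int|\hat\varphi(\lambda)|^2|\lambda|^{2\alpha}\,\mathrm d\lambda<\infty .$$

These are Assumptions K1, K2, A1 and A2 of [G], except that the symmetry of $\varphi$ and condition (6b) of that paper are not needed. Put

$$\beta=\alpha+\tfrac12,\qquad G=\frac B{c_0},\qquad \rho=\frac{\sqrt{2A}\,\|\varphi\|_1}{m},\qquad r(\delta)=(\rho^2+G^2\delta^{-2\beta})^{1/2}.$$

For $\delta>0$ let $\varphi_\delta(t)=\delta^{-1}\varphi((t-t_0)/\delta)$. The linear estimate of $f(t_0)$ with bandwidth $\delta$ is

$$\hat f_\delta=\int h_\delta(t)\,\mathrm dy(t),\qquad\text{where}\quad \hat h_\delta(\lambda)=\hat\varphi_\delta(\lambda)/\hat K(-\lambda).$$

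The bandwidth ranges over the grid

$$\Delta=\{a^j\underline\delta:\ j=0,1,\dots\}\cap[\underline\delta,\overline\delta],\qquad \overline\delta=(G/\rho)^{1/\beta},\qquad \underline\delta=\varepsilon^{1/\beta}\overline\delta .$$

By the choice of the endpoints,

$$r(\delta)\le\sqrt2\,G\delta^{-\beta}\quad\text{for }\delta\le\overline\delta,\qquad\qquad \varepsilon G\underline\delta^{-\beta}=\rho. \tag{2}$$

Given a threshold $\kappa$, set

$$w_\delta=\kappa\varepsilon r(\delta),\qquad I_\delta=[\hat f_\delta-2w_\delta,\ \hat f_\delta+2w_\delta].$$

Note that $w_\delta$ decreases in $\delta$. Let $\delta_*$ be the largest point of $\Delta$ for which the intervals $I_\delta$, $\delta\in\Delta$, $\delta\le\delta_*$, have a common point. The adaptive estimate and its risk are

$$\hat f_*=\hat f_{\delta_*},\qquad \mathcal R(f)=[\mathrm E|\hat f_*-f(t_0)|^2]^{1/2}.$$

## 3. Pointwise adaptive deconvolution

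### 3.1. The risk bound

Smoothness is required only near $t_0$, and its parameters are unknown to the estimator.

**Assumption F.** *For some integer $l\ge1$, some $p\in[1,\infty]$ with $pl>1$, and some $L,d>0$, the function $f^{(l-1)}$ is absolutely continuous on $D=[t_0-d,t_0+d]$ and $\|f^{(l)}\|_{L_p(D)}\le L|D|^{1/p}$.*

This class is denoted by $W_p^l(L,D)$. We write

$$q=l-1/p,\qquad H=L|D|^{1/p}\|\varphi\|_1 .$$

The first lemma is the standard computation of bias and variance, as in [G].

**Lemma 1.** *Under Assumptions K and A, $\hat f_\delta=\langle f,\varphi_\delta\rangle+\xi_\delta$, where $\xi_\delta$ is a centred Gaussian variable with standard deviation at most $\varepsilon r(\delta)$. If also Assumption F holds with $l\le s+1$, then*

$$|\langle f,\varphi_\delta\rangle-f(t_0)|\le H\delta^q\qquad\text{for }\delta\le d .$$

**Proof.** We have $|\hat\varphi|\le\|\varphi\|_1$. Splitting the integral at $|\lambda|=A$ therefore gives

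$$2\pi\|h_\delta\|_2^2=\int\frac{|\hat\varphi(\delta\lambda)|^2}{|\hat K(\lambda)|^2}\,\mathrm d\lambda\le\frac{2A\|\varphi\|_1^2}{m^2}+\frac{B^2}{c_0^2\delta^{2\beta}}=r(\delta)^2. \tag{3}$$

By Parseval's identity, $\langle K\star f,h_\delta\rangle=\langle f,\varphi_\delta\rangle$. The first claim follows with $\xi_\delta=\varepsilon\int h_\delta\,\mathrm dW$.

Let $T$ be the Taylor polynomial of $f$ at $t_0$ of degree $l-1\le s$, so that $\langle T,\varphi_\delta\rangle=f(t_0)$. For $|t-t_0|\le\delta\le d$, the integral form of the remainder and Hölder's inequality give $|f(t)-T(t)|\le\delta^{l-1}\delta^{1-1/p}L|D|^{1/p}$. Integrating against $|\varphi_\delta|$ proves the second claim. □

Two bandwidths enter the theorem. One balances the bias against the noise, and the other is the largest grid point whose window fits in $D$:

$$\delta_+=(G\kappa\varepsilon/H)^{1/(\beta+q)},\qquad \delta_D=\max\{\delta\in\Delta:\ \delta\le d\}.$$

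We write $\chi\{\cdot\}$ for an indicator.

**Theorem 1.** *Suppose that Assumptions K, A and F hold with $l\le s+1$, and that*

$$H\underline\delta^{\,q}\le\rho,\qquad \underline\delta\le d,\qquad \varepsilon\le a^{-3}. \tag{4}$$

*Take $\kappa=C\sqrt{\ln(1/\varepsilon)}$ with $C=\max\{2,(3\ln a)^{-1/2}\}$. Then*

$$\mathcal R(f)\le(8+3a^{s+1})\,H^{\frac{\beta}{\beta+q}}(G\kappa\varepsilon)^{\frac q{\beta+q}}+3\sqrt{\frac{2a}{a-1}}\,\rho\varepsilon+5\kappa\varepsilon r(\delta_D)\,\chi\{\delta_+>\delta_D\}. \tag{5}$$

*In particular, if $\delta_+\le\delta_D$, as is the case for all sufficiently small $\varepsilon$, then*

$$\mathcal R(f)\le O(1)\left[(L|D|^{1/p}\|\varphi\|_1)^{\frac\beta{\beta+q}}\left(\frac B{c_0}\,\varepsilon\sqrt{\ln\frac1\varepsilon}\right)^{\frac q{\beta+q}}+\frac{\sqrt A\,\|\varphi\|_1}{m}\,\varepsilon\sqrt{\ln\frac1\varepsilon}\right], \tag{6}$$

*with a factor $O(1)$ that depends on nothing but $a$ and $s$.*

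An explicit sufficient condition for $\delta_+\le\delta_D$ is

$$\kappa\varepsilon\le\frac HG\left(\frac{\min\{d,\overline\delta\}}a\right)^{\beta+q},$$

because $\delta_D>\min\{d,\overline\delta\}/a$.

### 3.2. The boundary term

Since $\underline\delta^\beta=\varepsilon G/\rho$, condition (4) is exactly condition (14) of [G], and (6) is the conclusion (15) there. However, [G] asserts (6) under (4) alone. Its proof derives a lower bound on the ideal bandwidth, inequality (24), when that bandwidth is not truncated at $\min\{d,\overline\delta\}$, and then uses it in all cases. It also treats the ideal bandwidth as a grid point.

The last term of (5) accounts for both points. It is at most $5\kappa\varepsilon\, r(\min\{d,\overline\delta\}/a)$, so it changes only the coefficient of the lower-order term in (6). It cannot be left out.

**Theorem 2.** *Suppose that Assumptions K and A hold and that the support of $\varphi$ contains the point $1$. Let $\kappa=C\sqrt{\ln(1/\varepsilon)}$ with any $C>0$. There is $\varepsilon_0=\varepsilon_0(a,C)>0$ such that, if $\varepsilon\le\varepsilon_0$ and $\underline\delta\le d<\max\Delta$, then some $f\in L_2(\mathbb R)$ vanishing on $D$ satisfies*

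$$\mathcal R(f)\ge\tfrac12\kappa\varepsilon r(\delta_D).$$

Such an $f$ lies in every class $W_p^l(L,D)$. In this setting the boundary term is thus at most ten times the maximal risk, and (5) yields (6) whenever (6) is true on the class.

For a counterexample to the published statement, take $d=\underline\delta$, $p=\infty$ and $l=L=1$, and let $\varepsilon\to0$. Condition (4) eventually holds and the right-hand side of (6) tends to zero. Yet Theorem 2 and (2) give functions with $\mathcal R(f)\ge\kappa\rho/2$.

In the remaining case $d\ge\max\Delta$ we have $r(\delta_D)\le\sqrt2a^\beta\rho$. Then (4) alone implies (6) with its second term multiplied by $a^\beta$. Some dependence on $\alpha$ is unavoidable here. To see this, take $\hat K(\lambda)=(1-\mathrm i\lambda)^{-\alpha}$, $A=\sqrt\alpha$ and $c_0=\mathrm e^{-1/2}$, with an integer $\alpha$ so large that $a^{-\beta}<\varepsilon$. Then $\Delta=\{\underline\delta\}$. Since $|\hat K(\lambda)|\le|\lambda|^{-\alpha}$, the first equality in (3) gives

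$$\mathcal R(0)=\varepsilon\|h_{\underline\delta}\|_2\ge\rho/\sqrt{2\pi\mathrm e}.$$

For small $\varepsilon$ this contradicts (6) as $L\to0$.

## 4. Proofs

### 4.1. Proof of Theorem 1

The argument turns on one observation: the rule can stop early only at an interval that is already short. Throughout, $\delta$ ranges over $\Delta$, and $\theta=f(t_0)$.

**Lemma 2.** *Let $\nu\in\Delta$ and $R\ge0$. If $|\hat f_\delta-\theta|\le w_\delta+R$ for all $\delta\le\nu$, then $|\hat f_*-\theta|\le5w_\nu+3R$.*

**Proof.** If $\delta_*\ge\nu$, then $I_{\delta_*}$ meets $I_\nu$. Hence $|\hat f_*-\hat f_\nu|\le4w_\nu$ and $|\hat f_*-\theta|\le5w_\nu+R$.

Let $\delta_*<\nu$, and put $J=[\theta-R,\theta+R]$. Each $I_\delta$ with $\delta\le\nu$ meets $J$, and contains $J$ if $w_\delta\ge2R$. If we had $w_{\delta_*}\ge2R$, all intervals up to $I_{\delta_*}$ would contain $J$ and the next one would meet it, contrary to the maximality of $\delta_*$. So $w_{\delta_*}<2R$, and $|\hat f_*-\theta|\le w_{\delta_*}+R\le3R$. □

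Define the excess of the noise over its threshold by

$$\zeta=\max_{\delta\in\Delta}\,(|\xi_\delta|-w_\delta)_+ .$$

Let $\nu\in\Delta$ with $\nu\le d$. By Lemma 1, the hypothesis of Lemma 2 holds with $R=H\nu^q+\zeta$. Hence, on every sample path,

$$|\hat f_*-\theta|\le5w_\nu+3H\nu^q+3\zeta. \tag{7}$$

For a standard normal variable $Z$, since $C\ge2$,

$$\mathrm E(|Z|-\kappa)_+^2=\sqrt{2/\pi}\int_0^\infty u^2\mathrm e^{-(u+\kappa)^2/2}\,\mathrm du\le\mathrm e^{-\kappa^2/2}\le\varepsilon^2 .$$

Bound the maximum in $\zeta^2$ by a sum. Lemma 1, (2) and $2\beta>1$ give

$$\mathrm E\zeta^2\le\varepsilon^2\sum_{\delta\in\Delta}[\varepsilon r(\delta)]^2\le2\rho^2\varepsilon^2\sum_{j\ge0}a^{-2\beta j}\le\frac{2a}{a-1}\,\rho^2\varepsilon^2. \tag{8}$$

It remains to choose $\nu$. Put

$$\psi=H\delta_+^q=\kappa\varepsilon G\delta_+^{-\beta}=H^{\beta/(\beta+q)}(G\kappa\varepsilon)^{q/(\beta+q)}.$$

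The last condition in (4) gives $\kappa\ge1$. The first then gives $H\underline\delta^{\,\beta+q}\le\rho\underline\delta^\beta=\varepsilon G\le\kappa\varepsilon G$, that is, $\underline\delta\le\delta_+$. Let $\nu$ be the smallest grid point that is at least $\min\{\delta_+,\delta_D\}$. Then $\nu\le d$ and $\nu\le a\delta_+$, so

$$H\nu^q\le a^{s+1}\psi .$$

If $\delta_+\le\delta_D$, then $\nu\ge\delta_+$, and $w_\nu\le\sqrt2\,\psi$ by (2). Otherwise $\nu=\delta_D$ and $w_\nu=\kappa\varepsilon r(\delta_D)$. Taking $L_2$-norms in (7) and using (8), we obtain (5). Since $\kappa\ge1$, (6) follows. □

### 4.2. Proof of Theorem 2

Put $u=w_{\delta_D}$. Consider the functions $\varphi_\delta(t)\chi\{t\notin D\}$ with $\delta\in\Delta$, $\delta>d$. Their supports have distinct right endpoints $t_0+\delta$, so they are linearly independent and their Gram matrix is invertible. Some linear combination $f$ of them therefore satisfies $\langle f,\varphi_\delta\rangle=u$ for all these $\delta$. As $f$ vanishes on $D$, we have $f(t_0)=0$ and

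$$\hat f_\delta=\xi_\delta\quad(\delta\le\delta_D),\qquad\qquad\hat f_\delta=u+\xi_\delta\quad(\delta>\delta_D).$$

On the event $\{\zeta=0\}$ every $I_\delta$ contains $u$, because $u\le w_\delta$ for $\delta\le\delta_D$. On this event, then, $\delta_*=\max\Delta$ and $\hat f_*=u+\xi_{\max\Delta}$.

The grid has at most $1+2\ln(1/\varepsilon)/\ln a$ points, and $P(|Z|>\kappa)\le\mathrm e^{-\kappa^2/2}$. Hence

$$P(\zeta>0)\le\left(1+\frac{2\ln(1/\varepsilon)}{\ln a}\right)\varepsilon^{C^2/2}\le\frac12\qquad\text{for }\varepsilon\le\varepsilon_0(a,C).$$

By the symmetry $W\mapsto-W$, the event $\{\zeta=0,\ \xi_{\max\Delta}\ge0\}$ has probability at least $1/4$. On it the error is at least $u$, so $\mathcal R(f)\ge u/2$. □
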